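# Exact Load Thresholds for Class-Acyclic Networks with Multiple TSN/BLS Shapers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finzi, Mifdaoui, Frances and Lochin bound the delays of multi-hop AFDX networks whose ports use several Burst Limiting Shapers (BLS). We determine up to which link load finite bounds exist in every topology. The setting is slotted time, identical ports, FIFO classes, leaky-bucket sources, and routes that are acyclic within each class. Static priority keeps all such networks stable up to load 1. We give the exact threshold for every work-conserving, resettable, finite-state scheduler that reads only head-of-line frames. Above it, some network has unbounded delays, and some feed-forward networks have delays exponential in their size.

With one BLS, the threshold is the larger of the two service rates found by Finzi et al., up to a discretisation term. It is 53.7% for the parameters of their first use-case. With $m$ BLS and frames that are small relative to the credit windows, the lowest possible threshold is an explicit constant $u_m\sim 1/(2m)$. Finally, no scheduler of the above kind that guarantees rates $R_k$ has a threshold above $1-\sum_k R_k+\max_k R_k$. Suitable BLS ports approach this value whenever $\sum_k R_k<1$.

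**Table 1.** Notations

| Symbol | Meaning |
|---|---|
| $K$ | Set of classes |
| $MFS_k$, $M$ | Maximum frame size of class $k$, and of all classes |
| $\varphi_k$, $L_M^k$, $L_R^k$ | Reserved bandwidth ($BW^k$ in [1]), maximum and resume credit levels |
| $p_H(k)$, $p_L(k)$ | High and low priority levels of class $k$ |
| $\rho_k$, $g_k$ | Minimum and maximum BLS service rates, Eq. (2) |
| $G_k(S)$, $U^*$ | Guaranteed share and load threshold, Definition 2 |
| $\mathcal N(u,h)$ | Family of networks with load at most $u$, Section 4 |

## 1 Introduction

Static priority has a property that simplifies the certification of avionics networks. If no class has a cyclic dependency of its own, the classes can be analysed one after another, and all delays are finite as long as no link is overloaded. Its drawback is that a high class can starve the others.

The BLS removes this drawback by letting a class alternate between two priorities. Finzi et al. [1] analyse multi-hop AFDX networks with several BLS per port, and report large gains over static priority. However, two classes whose priorities alternate can each pass their bursts on to the other. When a delay analysis of such a network diverges, it is unclear whether a better analysis would succeed.

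We answer this question in the worst case over topologies, for the slotted model of Sections 3 and 4. There are three contributions.

(i) **First**, we find the exact load threshold for networks of identical ports whose classes are each routed without cycles (Theorem 1). The result covers every scheduler satisfying Definition 1. Among these, only static priority, up to a bounded deviation, has threshold 1.

(ii) **Second**, we evaluate the threshold for BLS ports. For one BLS it is given by the rates of [1], up to a discretisation term (Theorem 2). For $m$ BLS and small frames, its sharp lower bound is $1/2$ for $m=1$, $1-1/\sqrt2$ for $m=2$, and asymptotically $1/(2m)$ (Theorem 3).

(iii) **Third**, we find the best threshold compatible with given rate guarantees, and show that BLS ports approach it (Theorem 4).

Section 2 recalls the BLS and earlier work. Sections 3 and 4 define ports and networks. Section 5 states the results, and Section 6 applies them to the configurations of [1]. The longer proofs are in the appendices.

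## 2 Background and Related Work

### 2.1 Burst Limiting Shaper

We use the BLS of [3], as described in [1], with link speed 1. A shaped class $k$ has parameters $0<\varphi_k<1$ and $0\le L_R^k<L_M^k$, and two levels $p_H(k)<p_L(k)$. A smaller level is better. An unshaped class has a single level $p_H(k)=p_L(k)$, and distinct classes use distinct levels.

The credit of a shaped class starts at 0 and is confined to $[0,L_M^k]$. It rises at rate $1-\varphi_k$ while the class transmits, and falls at rate $\varphi_k$ otherwise. The class starts *high*, becomes *low* when the credit reaches $L_M^k$, and becomes high again when the credit falls to $L_R^k$. A free link serves the nonempty queue with the best current level, without preemption.

Let $MC(k)$ be the set of classes having a level strictly between $p_H(k)$ and $p_L(k)$. With an empty maximum equal to 0, put

$$\Delta_k=\frac{L_M^k-L_R^k}{\varphi_k(1-\varphi_k)},\qquad A_k=\frac{L_M^k}{\varphi_k(1-\varphi_k)},\qquad M_k^{sat}=\Big(\max_{j\in MC(k)}MFS_j-\frac{L_R^k}{\varphi_k}\Big)^+,$$

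$$\tau_k=\frac{MFS_k}{\Delta_k+MFS_k},\qquad \sigma_k=\frac{M_k^{sat}}{A_k+M_k^{sat}},\tag{1}$$

$$\rho_k=\varphi_k(1-\sigma_k),\qquad g_k=\varphi_k+(1-\varphi_k)\tau_k.\tag{2}$$

Here $\rho_k$ is the minimum service rate of [1, Theorem 4] in the absence of higher classes, and $g_k$ is the maximum service rate of [1, Theorem 5]. The *granularity* $\eta$ of a port is the largest of all the $\tau_k$ and $\sigma_k$. It is small when frames are short compared with the credit windows.

### 2.2 Existing Timing and Stability Analyses

**Delay bounds.** The BLS has been analysed with Compositional Performance Analysis [4] and with Network Calculus [1, 2]. Our Appendix B.1 adapts the credit-balance argument of [1, Lemmas 1–3]. For Deficit Round-Robin, Tabatabaee, Bouillard and Le Boudec [5] handle cyclic dependencies by iteration. These methods give upper bounds, so their divergence does not show that delays are unbounded.

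**Instability caused by priorities.** Lu and Kumar [6] and Rybko and Stolyar [7] showed that underloaded networks can be unstable when traffic types block each other at different stations. Ajmone Marsan et al. [8] studied this effect for strict priority and Generalized Processor Sharing (GPS). Parekh and Gallager [9] proved GPS networks stable under a consistent ordering of the sessions. Our stability proof uses their idea of eliminating traffic in a suitable order.

**Instability caused by FIFO.** Charny and Le Boudec [10] built recursive FIFO networks with large delays. FIFO is unstable at arbitrarily small loads, both with adversarial routes [11] and with permanent sessions [12]. We borrow from these works the idea of holding slow traffic in queues and merging it into bursts. Their effects need cyclic or arbitrarily long dependencies within the FIFO class, both of which we exclude.

To our knowledge, no exact threshold has been published for BLS networks or for general finite-state schedulers. The main new tool is a network that reproduces any periodic behaviour of a port, slot by slot, for ever longer periods.

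## 3 Port Framework

Time is slotted, and a link sends one unit of data per slot. A class-$k$ frame may have any length in $\{1,\dots,MFS_k\}$. A port has one unbounded FIFO queue per class. At each integer time, arrivals are enqueued first, and a frame leaves its queue when its transmission starts. The *head vector* lists the length of the first waiting frame of each class, with 0 for an empty queue.

**Definition 1 (Finite-state scheduler).** The *state* of a port, observed after arrivals, consists of a finite memory, the head vector, and the class and remaining length of the frame on the link, if any. We require three properties.

1. The choice of a frame and the update of the memory are functions of the state.
2. Service is non-preemptive and work-conserving.
3. The port is *resettable*: for some $t_R$, from every reachable state without frames, suitable arrivals lead in exactly $t_R$ slots to the initial, empty state.

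A BLS port with rational parameters satisfies this definition, since its credits take finitely many values at integer times and silence resets it. We assume rational BLS parameters throughout. Static priority and the usual round-robin schedulers are further examples.

Let $\Gamma$ be the finite graph of reachable states. An arc executes one slot, empties the head position of the frame started, if any, and then fills any of the empty head positions. Every execution of a port follows a walk in $\Gamma$. Conversely, every walk is produced by *just-in-time* arrivals, in which each frame arrives when it appears in the head vector.

A *$k$-cycle* is a nonempty closed walk in which every state has a waiting class-$k$ frame. Such walks exist because $\Gamma$ is finite. If a $k$-cycle has $P$ slots and class $j$ uses $X_j$ of them, then $\sum_jX_j=P$.

**Definition 2 (Shares and threshold).** For $k\in S\subseteq K$, let

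$$G_k(S)=\min_{k\text{-cycles}}\frac{X_k+\sum_{j\notin S}X_j}{P},\qquad\quad U^*=\min_{\emptyset\ne S\subseteq K}\ \max_{k\in S}\ G_k(S).$$

Thus $1-G_k(S)$ is the largest long-run fraction of the link that the other classes of $S$ can take while $k$ waits. The minimum is attained on a simple cycle, so $U^*$ is rational and computable from a single port.

**Lemma 1.** *Let $\kappa$ be the number of states of $\Gamma$. Among any $t$ consecutive slots that each begin with a waiting class-$k$ frame, at least $G_k(S)\,t-\kappa$ are used by $k$ or by classes outside $S$.*

*Proof.* Remove closed subwalks until no state repeats. Each removed walk is a $k$-cycle, and at most $\kappa$ slots remain. ∎

## 4 System Model

### 4.1 Network model

A network is a finite set of output ports, all with the same speed, scheduler and parameters. It is empty at time 0. Each flow has a fixed class and a fixed route of distinct ports. A frame arrives at its next port when its transmission ends. Simultaneous arrivals may be enqueued in any order.

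The *class graph* of $k$ has an arc between two ports whenever a class-$k$ flow visits them consecutively. The network is *class-acyclic* if every class graph is acyclic. It is *feed-forward* if the union of the class graphs is acyclic.

### 4.2 Traffic model

A flow $f$ generates at most $b_f+r_ft$ units in any closed interval of length $t$, with $r_f>0$. The *load* of a port is the sum of the rates of its flows.

Our lower bounds use only Virtual Links (VL). A VL generates frames of length at most $MFS_f$, at least $BAG_f$ slots apart. It therefore has $b_f=MFS_f$ and $r_f=MFS_f/BAG_f$.

Let $\mathcal N(u,h)$ be the family of networks in which:

- every load is at most $u$;
- no walk in a class graph has more than $h$ ports;
- every rate is at least $1/h$, and the source bursts of the flows crossing any port sum to at most $h$.

Every class-acyclic network with loads at most $u$ belongs to $\mathcal N(u,h)$ for some $h$. The number of ports is not bounded in terms of $h$.

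## 5 Worst-case Timing Analysis

### 5.1 Stability condition

**Theorem 1 (Exact load threshold).** *Fix a scheduler satisfying Definition 1, and let $0<u\le1$.*

1. *If $u\le U^*$, then for every $h$ one constant bounds all end-to-end delays in all networks of $\mathcal N(u,h)$.*
2. *If $u>U^*$, then for some $h$ and $c>0$ the family $\mathcal N(u,h)$ contains:*
   - *a network with an execution in which delays are unbounded;*
   - *for infinitely many $N$, a feed-forward network with $N$ ports and worst-case delay at least $2^{cN}$.*

The proof is in Appendix A. For part 2, we take a set $S$ in which every class can be under-served at load $u$ by bursts of the others. Trees of FIFO ports turn the resulting backlogs into exactly timed bursts. These bursts under-serve the classes again, for twice as long.

**Corollary 1 (Characterisation of static priority).** *A scheduler satisfying Definition 1 has $U^*=1$ if and only if the classes can be ordered as follows: during any period in which a class always has a waiting frame, the later classes use a bounded number of slots.*

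*Proof.* If $U^*=1$, choose $k_1$ with $G_{k_1}(K)=1$, then $k_2$ with $G_{k_2}(K\setminus\{k_1\})=1$, and so on. Lemma 1 gives the bound.

Conversely, let $k$ be the first class of a set $S$. A $k$-cycle can be repeated forever, so later classes use none of its slots. Hence $G_k(S)=1$. ∎

In particular, if the networks of part 2 are operated with static priority, all their delays are bounded by a constant independent of $N$.

### 5.2 Threshold of a port with one BLS

**Theorem 2 (One BLS).** *Suppose that $k$ is the only shaped class and that $MC(k)\neq\emptyset$. For any number of unshaped classes,*

$$\max(\rho_k,\,1-g_k)\ \le\ U^*\ \le\ \max(\rho_k,\,1-g_k)+\frac{2}{\Delta_k}.$$

The proof is in Appendix B.2. Since $\Delta_k$ is measured in slots, the last term is negligible for the usual credit windows when a slot is one bit time.

Large frames can make the threshold arbitrarily small. With $\varphi_k=1/2$, $L_R^k=0$, $L_M^k=L$ and all maximum frame sizes equal to $M$, the upper bound is $2L/(4L+M)+1/(2L)$.

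### 5.3 Threshold of a port with multiple BLS

For $v\ge0$, define

$$z_0=v,\qquad z_{i+1}=\frac{z_i+\sqrt{z_i^2+4v}}{2},\qquad\text{so that}\quad z_{i+1}(z_{i+1}-z_i)=v.\tag{3}$$

For $m\ge1$, the value $z_m$ is continuous and strictly increasing in $v$. It equals 0 at $v=0$ and exceeds 1 at $v=1$. Let $u_m$ be the unique $v$ with $z_m=1$. Then $u_1=1/2$, $u_2=1-1/\sqrt2\approx0.293$ and $u_3\approx0.198$.

**Theorem 3 (Sharp bound for $m$ BLS).** *Every port with $m\ge1$ shaped classes and granularity $\eta$ satisfies*

$$U^*\ge u_m-\eta,$$

*whatever its priority layout, reservations and unshaped classes. For every $\varepsilon>0$, some port with $m$ shaped classes, one unshaped class and unit frames has $\eta<\varepsilon$ and $U^*<u_m+\varepsilon$. Moreover,*

$$\frac1{2m}\le u_m\le\frac{1+m^{-1/2}}{2m}.$$

The proof is in Appendix B.3.

When all $m+1$ classes are backlogged, one of them receives at least $1/(m+1)$ of the link. For large $m$, the threshold can be about half of this. The reason is that each class has its own worst pattern, in which the classes above it hold its credit at 0. Finzi et al. observed that the all-backlogged scenario is not the worst case for delay [1, Section 2.2]. With several BLS, it can also overestimate the safe load by a factor approaching 2.

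### 5.4 Discussion: would another scheduler do better?

We say that a scheduler *guarantees rate $R_k$* to class $k$ if $G_k(K)\ge R_k$. By Lemma 1, the class is then served at that rate, up to a constant, whenever it has waiting frames. Any strict service curve of rate $R_k$ that holds regardless of the other traffic implies this guarantee.

**Theorem 4 (Optimal trade-off).** *If a scheduler satisfying Definition 1 guarantees rates $R_k>0$ to all classes, then*

$$U^*\le 1-\sum_kR_k+\max_kR_k.$$

*If $\sum_kR_k<1$, there are ports with $|K|-1$ BLS that guarantee these rates and whose thresholds are arbitrarily close to this bound.*

*Proof.* Keeping all head positions filled gives a closed walk that is a $k$-cycle for every $k$. Hence $\sum_kG_k(K)\le1$, and

$$U^*\le\max_kG_k(K)\le\max_k\Big(1-\sum_{j\ne k}R_j\Big).$$

The matching construction is in Appendix B.4. ∎

## 6 Performance Analysis

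### 6.1 Use-case 1: three classes and one BLS

The first use-case of [1] shapes the Safety-Critical Traffic (SCT) with $\varphi=0.46$, $L_M=22\,118$ bits and $L_R=0$. SCT frames have at most 512 bits, and Rate-Constrained (RC) frames at most 2560 bits. With one bit per slot, $\rho\approx0.4471$, $1-g\approx0.53691$ and $2/\Delta<3\cdot10^{-5}$. Theorem 2 gives

$$0.5369\le U^*\le0.5370.$$

The effect does not depend on very short frames. Take 64 bytes as the unit, so that every frame has a legal Ethernet length. Starting at credit $L_M$, the port can alternate 94 unit RC frames, each started while SCT is low, with 80 unit SCT frames, each started while SCT is high. Taking $S=\{SCT,RC\}$ gives $U^*\le94/174<0.541$.

**With these parameters, some class-acyclic network loaded at no more than 54.1% has unbounded delays, although it is stable under static priority.**

### 6.2 Use-case 2: six classes and two BLS

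The second use-case of [1] has levels 1 for $SCT_1$, 2 and 5 for $SCT_2$, 3 for $RC_1$, and 4 and 6 for $RC_2$, followed by two best-effort classes. Take its setting $\varphi=0.58$ for $SCT_2$. In units of 64 bytes, this class has $L_M=10$, $L_R=4.64$ and $\sigma=0$.

Lemma 4 in Appendix B gives $G_{SCT_2}(S)\ge0.58$ if $S$ contains $SCT_2$ but not $SCT_1$. For every other $S$, it gives a class with share 1. In the other direction, starting at credit $L_M$, the port can alternate 10 unit $RC_1$ frames with 14 unit $SCT_2$ frames while both classes wait. Hence, for any reservation of $RC_2$,

$$0.58\le U^*\le7/12.$$

These figures are worst cases over topologies. They do not say that the particular networks of [1] are unstable. Our examples are very large, and their BAG values are not restricted to those of the AFDX standard.

## 7 Conclusion

For class-acyclic networks of identical slotted ports, we have reduced stability in all topologies to a cycle computation on one port. Above the resulting threshold, no analysis can give finite bounds for all these networks. Even on feed-forward networks, any valid bound must sometimes be exponential in the number of ports.

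With one BLS, the service rates of [1] already determine the threshold, up to discretisation. With $m$ BLS and small frames, it can fall to $u_m\sim1/(2m)$ and no lower. Well-chosen BLS parameters approach the best threshold that any scheduler satisfying Definition 1 can offer for the same rate guarantees.

## Appendix A. Proof of Theorem 1

### A.1 Bounded delays up to the threshold

Let $u\le U^*$. Let $S$ be the set of classes whose per-port delays are unbounded over the networks of $\mathcal N(u,h)$ and their executions. Suppose that $S\ne\emptyset$, and choose $k\in S$ with $G_k(S)\ge u$.

The *rank* of a port is the number of arcs in the longest path ending there in the class graph of $k$. Ranks are less than $h$. We argue by induction on the rank $i$. Let $D$ bound the per-port delays of all classes outside $S$, and those of class $k$ at ranks below $i$.

Consider a class-$k$ frame that arrives at a port of rank $i$ at time $a$ and starts at time $t$. Let $s\le a$ be the earliest time such that a class-$k$ frame is waiting at each of the times $s,\dots,t$. Write $r$ for the total rate of class $k$ at this port, and $r'$ for that of the classes outside $S$.

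Apart from at most $M$ units already on the link, the class-$k$ data sent in $[s,t]$ arrived in $[s,a]$. It was therefore generated in $[s-hD,a]$. The data of classes outside $S$ sent in $[s,t]$ was generated in $[s-hD,t]$. By Lemma 1,

$$u(t-s)-\kappa\le M+h+r(a-s+hD)+r'(t-s+hD).$$

Since $r+r'\le u\le1$ and $r\ge1/h$, we obtain $t-a\le h(\kappa+M+h+hD)$.

After at most $h$ induction steps, class $k$ has uniformly bounded per-port delays, contradicting $k\in S$. So $S$ is empty. Routes have at most $h$ ports, which proves part 1.

### A.2 Holding trees

Put $W=(|K|+2)M$. Fix an integer $B\ge\max(4,M)$, and let $\theta=1-1/(3B)$. Times in this subsection are measured from an arbitrary origin.

A *stream* is a sequence of frames of one class on a common path, with lengths $\ell_1,\dots,\ell_N$, generated at times $B,2B,\dots,NB$. Write $\Lambda_i=\ell_1+\dots+\ell_i$.

A port is *$q$-loaded* for class $j$ if, at time 0:

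- all its frames end their routes there;
- it has at least $q$ units of class $j$ left to send;
- it has at most $q+W$ units left to send in total.

The next lemma shows that many small backlogs can hold a stream for a long time and then release it without gaps.

**Lemma 2 (Holding trees).** *For every class $j$ and $d\ge0$, there is an in-tree of ports with $3^d$ leaves and a distinguished leaf-to-root path, called the spine. It carries internal class-$j$ VLs directed towards the root, with unit frames and BAG $B$, at most three per port.*

*For every sufficiently large integer $T$, there are integers $1\le q_x\le\theta^dT$ and a generation schedule for the internal VLs with the following properties. Suppose that each leaf $x$ is $q_x$-loaded, the other ports are empty at time 0, and the only further traffic is a class-$j$ stream on the spine. Then:*

*(a) Frame $i$ of the stream leaves the root at a time $F_i$ with*

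$$T+\Lambda_i\le F_i\le\max\big(T+\Lambda_i,\ iB+(d+1)M\big)+W.$$

*(b) If $d\ge1$ and $NB\le T/2$, then $F_i=T+e+\Lambda_i$, where $e\in\{0,\dots,W\}$ does not depend on the stream.*

*(c) The internal VLs start at the leaves off the spine, one per leaf. Each sends a stream of at most $T/(2B)$ frames, all delivered by time $T+W$.*

*Proof.* For $d=0$, take one port and $q=T$. FIFO gives the lower bound in (a). For the upper bound, consider the busy period in which frame $i$ is sent. If it contains time 0, then $F_i\le T+W+\Lambda_i$. Otherwise it begins with the arrival of some frame $l\le i$, and $F_i\le lB+(i-l+1)M\le iB+M$.

For the step from $d$ to $d+1$, join three copies of the tree to a new root $Y$. In each of the first two copies, add an internal VL that follows the spine and ends at $Y$. The new spine is that of the third copy, followed by $Y$. Inductively, spine ports carry at most two internal VLs and other ports at most three.

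Given $T$, set

$$J=\lfloor T/(2B)\rfloor,\qquad T'=T-2J-1,\qquad T''=T'+J+W.$$

For large $T$, both $T'$ and $T''$ lie in $[T/2,\theta T]$, and

$$JB+(d+1)M\le T',\qquad T''+M+W\le T.$$

Run the first two copies with parameter $T'$, sending $J$ unit frames on each new VL. Run the third copy with parameter $T''$. This gives $q_x\le\theta^{d+1}T$.

By (a), the $i$-th frame of each new VL reaches $Y$ in $[T'+i,\,T'+i+W]$. All these $2J$ frames therefore arrive by $T''$. The first arrives no earlier than $T'+1$, and the $l$-th overall arrives by $T'+l+W$. So $Y$ finishes them at a time $T+e$ with $0\le e\le W$. The value $e$ depends only on the first two copies. This also proves (c).

Frame $i$ of the stream reaches $Y$ at a time $F_i''>T''$, so it is served after all these frames. Moreover,

$$F_i''\le\max\big(T+\Lambda_{i-1},\ iB+(d+1)M+W\big).$$

With $F_0=T+e$, we have $F_i=\max(F_{i-1},F_i'')+\ell_i$. Since $B\ge M$, induction on $i$ gives

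$$T+e+\Lambda_i\le F_i\le\max\big(T+e+\Lambda_i,\ iB+(d+2)M+W\big).$$

This proves (a). If $NB\le T/2$ and $T$ is large, the first term of the maximum dominates, which proves (b). ∎

### A.3 The network

Let $u>U^*$. Choose $S$ with $G_k(S)<u$ for all $k\in S$, and for each $k\in S$ a $k$-cycle $c_k$ attaining $G_k(S)$. Repeat these cycles until they have a common length $P\ge2M/u$ and each satisfies

$$\frac{\max(X_k,1)+\sum_{j\notin S}X_j}{P-1}<u.\tag{4}$$

Let $w_k$ be a walk from the initial state to the first state of $c_k$.

An *appearance* $(j,\ell,o)$ of $c_k$ is the filling of head position $j$ with a frame of length $\ell$, at offset $o\in\{1,\dots,P\}$. Since the walk is closed, the class-$j$ appearances have total length $X_j$.

When the cycle is repeated, the frame of an appearance $a$ spends a fixed time $s_a$ in the port. Its head position is refilled within $P$ slots, so $s_a\le P+M\le2P$.

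Call an appearance of $c_k$ *hostile* if its class lies in $S\setminus\{k\}$. Every $c_k$ has one, because $G_k(S)<1$.

**Trees and converters.** For every $k\in S$ and every hostile appearance $a=(j,\ell,o)$ of $c_k$, take a separate class-$j$ holding tree of depth $d$. The leaves of all the class-$j$ trees are called *$j$-converters*. Number the converters of each class from 1, and let $H$ be the largest number used.

**Carriers.** The tree of a hostile appearance $a=(j,\ell,o)$ of $c_k$ has two more class-$j$ VLs, both with BAG $B$.

- The *spacer* VL has unit frames, follows the spine and ends at the root.
- The *carrier* VL has frames of length $\ell$. It follows the spine and then visits all the $k$-converters, if there are any, in increasing order.

Before each converter, the carrier crosses a private *delay element*. Its delay is $3P+o-\ell$ before the first converter and $3P-s_a$ before each later one. Both values are at least $P$.

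To build an element of delay $\delta$ for frames arriving every $P$ slots, write $\delta=c\ell+w$ with $c\ge1$ and $0\le w<\ell$. Use $c$ ports in series. If $w>0$, add a one-hop class-$j$ VL with BAG $P$ at the first port. It generates a frame of length $w+1$ one slot before each carrier frame arrives. The carrier frame waits $w$ slots there, and since $P\ge2M$ there is no other waiting.

**Local flows.** Every $k$-converter has the following one-hop VLs.

1. For each appearance in $c_k$ of a class outside $S$, one VL of that class and length, with BAG $P$.
2. For each class-$k$ appearance in $c_k$, one class-$k$ VL of that length, with BAG $P-1$. If there is no such appearance, one class-$k$ VL with unit frames and BAG $P-1$.
3. For each class $j$, a set of $t_R+|w_k|+2P$ *spare* VLs, with maximum frame size $MFS_j$ and BAG $B$.

**Loads.** At a converter, the flows of types 1 and 2 have total rate below $u$, by (4). In a delay element, the one-hop VL has rate at most $M/P\le u/2$. Every other VL has BAG $B$, and the number of such VLs per port is bounded independently of $B$ and $d$.

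Choose $B$ so that all loads are below $u$. Then choose $d\ge1$ with

$$\theta^d\le\frac1{12BP^2}.\tag{5}$$

**Class graphs.** Class-$j$ routes climb the class-$j$ trees, and may then follow the converters of another class in increasing order. Those converters belong to no class-$j$ tree. Hence every class graph is acyclic.

### A.4 The unbounded execution

For a large integer $n$, put $T(n)=2B(W+nP)$. Let $q_x(n)$ be the values given by Lemma 2 for $T=T(n)$. Say that the network is *$n$-ready* if every converter $x$ is $q_x(n)$-loaded for its own class and all other ports are empty.

We show that, for all large $n$, one round of duration $O(n)$ leads from an $n$-ready network to a $2n$-ready one. Time is measured from the start of the round.

**Step 1: holding the carriers.** Run every tree as in Lemma 2. In the tree of $a=(j,\ell,o)$, the stream on the spine consists of $W-e$ spacers, followed by $n$ groups of one carrier frame and $P-\ell$ spacers. This is well defined because $e$ does not depend on the stream.

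The total length of the stream, and hence its number of frames, is at most $T/(2B)$. By Lemma 2(b), carrier frame $\nu$ leaves the root at exactly

$$T+W+\nu P+\ell,\qquad \nu=0,\dots,n-1.$$

Each leaf receives one stream, of total length at most $T/(2B)$. By the busy-period argument used for $d=0$, the leaf is empty by time

$$\max\big(q_x+W+T/(2B),\ T/2+M\big)\le 3T/4.$$

The traffic in the following steps reaches the converters after $3T/4$ and does not climb their trees. It therefore does not disturb Step 1.

**Step 2: preparing the converters.** Let $t_i=T+W+3Pi$. At the $i$-th $k$-converter, use spare VLs to play a reset followed by $w_k$, just in time and ending at $t_i$. For large $n$ this starts after $3T/4$. At time $t_i$ the port is in the first state of $c_k$.

**Step 3: replaying the cycle.** We make this converter follow $c_k$ exactly $n+2$ times. In repetition $\nu=0,\dots,n+1$, the frame of each appearance $(j,\ell,o)$ with $j\ne k$ must arrive at time $t_i+\nu P+o$.

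For $j\notin S$, the flows of type 1 supply these frames. For hostile appearances, the carriers supply the first $n$ repetitions, and spare VLs supply the last two.

The flows of type 2 generate the class-$k$ frames in batches. Batch $\nu$ contains one frame from each of these flows, in the order of the appearances. Its $l$-th frame is generated at time $t_i+\nu(P-1)+l$. By (4), a batch has fewer than $P-1$ frames, so batches do not overlap. The $l$-th class-$k$ appearance has offset at least $l$, so no frame is late.

Early class-$k$ frames are invisible to the scheduler, because head position $k$ is occupied in every state of $c_k$. By induction over slots, the converter follows $c_k$, provided that the carrier frames arrive on time.

They do so at the first converter, by Step 1 and the delay $3P+o-\ell$. Suppose they arrive on time at converter $i$. Each then stays there for exactly $s_a$ slots, since the two extra repetitions cover the stay of the last one. The next delay element adds $3P-s_a$ slots, so they also arrive on time at converter $i+1$.

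**Step 4: reloading the converters.** By time $t_i+(n+2)P$, the flows of type 2 can generate $\lfloor(n+2)P/(P-1)\rfloor$ batches. This is at least $\lfloor n/P\rfloor$ more than Step 3 needs.

At converter $x$, numbered $i$, put

$$y=q_x(2n)+3P(H-i).$$

For $nP\ge W$, inequality (5) gives $q_x(2n)\le6BnP\,\theta^d\le n/(2P)$. So $y\le\lfloor n/P\rfloor$ for large $n$. Stop the flows of type 2 as soon as the frames not needed in Step 3 have total length at least $y$.

At time $t_i+(n+2)P$, the converter holds this surplus, which is less than $y+M$. It also holds at most $(|K|+1)M$ further units, in its head positions and on its link. All these frames belong to one-hop flows.

End the round at time $t_H+(n+2)P$. By then the converter has sent another $3P(H-i)$ units, so it is $q_x(2n)$-loaded. All carriers, spacers and internal frames have been delivered. The network is $2n$-ready.

Each spare VL is used at most once per round. For large $n$, every VL first generates at least one BAG after the start of the round. Hence the source constraints also hold across rounds.

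**Starting the execution.** Fix a large $n_0$. At each converter $x$, add $q_x(n_0)$ one-hop VLs of its class, each generating one unit frame at time 1. Give them a BAG so large that all loads remain below $u$. The resulting network belongs to $\mathcal N(u,h)$ for some $h$, and it is $n_0$-ready at time 1.

In round $r=0,1,\dots$, the first frame on a spine has delay at least $T(2^rn_0)-B\ge2^{r+1}$. Delays are therefore unbounded.

### A.5 Feed-forward networks

Let the network above have $N_0$ ports, and take copies numbered $0,\dots,r$. After leaving its root, a carrier of copy $i<r$ now visits the corresponding delay elements and converters of copy $i+1$. The carriers of copy $r$ end at their roots.

Order the ports copy by copy. Within a copy, list the delay elements and converters in the order of their chains, and then the other tree ports by height. Every route respects this order, so the network is feed-forward.

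No port has gained any load or burst, and every walk in a class graph projects to a walk in the original class graph. So the network belongs to the same family $\mathcal N(u,h)$.

Load copy 0 as before, and run round $i$ on the trees of copy $i$ and the converters of copy $i+1$. In copy $r$, run only Step 1. The network has $N=(r+1)N_0$ ports and a delay of at least $2^{r+1}=2^{N/N_0}$. This completes the proof of Theorem 1. ∎

## Appendix B. Proofs for BLS Ports

### B.1 Credit lemmas

Fix a shaped class $k$ and an interval of length $t$, during which $k$ transmits for a time $X$. Let $Z^+$ and $Z^-$ be the times during which its credit is held at $L_M^k$ and at 0. As in [1, Lemma 1], adding up the slopes gives

$$\text{change of credit}=X-\varphi_kt-(1-\varphi_k)Z^++\varphi_kZ^-.\tag{6}$$

**Lemma 3 (Credit balance).**

*(a) In any interval of length $t$, the class-$k$ frames started at the high level occupy at most $g_kt+L_M^k+M$ time units.*

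*(b) On a $k$-cycle, let $V$ be the time used by frames started at levels better than $p_H(k)$. Then $X_k\ge\varphi_k(P-V-\sigma_kP)$.*

*Proof.* (a) Write $Z^+=Z^H+Z^L$, according to whether the frame being sent was started high or low. Each episode counted in $Z^H$ lasts at most $MFS_k$. Between two such episodes, the credit falls to $L_R^k$ and returns to $L_M^k$, which takes at least $\Delta_k$.

If $c$ episodes meet the interval, then $Z^H\le c\,MFS_k$ and $t\ge Z^H+(c-1)\Delta_k$. Hence $Z^H\le\tau_kt+M$. The frames started high occupy at most $X-Z^L$, and (6) gives

$$X-Z^L\le L_M^k+\varphi_kt+(1-\varphi_k)Z^H\le g_kt+L_M^k+M.$$

(b) Consider a frame of another class that is not counted in $V$. Since $k$ is waiting, this frame belongs to $MC(k)$ and starts while $k$ is low. It therefore holds the credit at 0 for at most $M_k^{sat}$.

Between two such episodes, the credit goes from 0 to $L_M^k$ and back, which takes at least $A_k$. Count as in (a) over many repetitions of the cycle. This gives $Z^-\le V+\sigma_kP$ per repetition. Now apply (6) with no net change of credit. ∎

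**Lemma 4 (Shares of a BLS port).** *Let $k_0$ be the class of $S$ with the smallest $p_L$. Let $j_1,\dots,j_q$ be the shaped classes of $S$ with $p_H<p_L(k_0)$, in increasing order of $p_H$. Put $x_i=1-\sum_{l\le i}g_{j_l}$. Then*

$$G_{k_0}(S)\ge1-\sum_{l:\,j_l\ne k_0}g_{j_l}\ge x_q,\qquad\quad G_{j_i}(S)\ge\varphi_{j_i}(x_{i-1}-\sigma_{j_i}).$$

*Proof.* Apply Lemma 3(a) to many repetitions of a cycle. The frames of a class $j$ that are started high use at most $g_jP$ slots per repetition.

On a $k_0$-cycle, another class of $S$ can start a frame only if it is some $j_l$ and is high. This proves the first bound.

On a $j_i$-cycle, let $X_o=\sum_{j\notin S}X_j$. The only levels of classes in $S$ that are better than $p_H(j_i)$ are the levels $p_H(j_l)$ with $l<i$. So $V\le X_o+(1-x_{i-1})P$. Lemma 3(b) then gives $X_{j_i}+X_o\ge\varphi_{j_i}(x_{i-1}-\sigma_{j_i})P$. ∎

For upper bounds, we use infinite sequences of back-to-back frames. Call such a sequence *$k$-admissible* if every frame of another class starts at a level better than the current level of $k$.

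The port produces a $k$-admissible sequence when the next class-$k$ frame is always waiting and all other frames arrive as they start. If the sequence uses only classes of $S$, Lemma 1 shows that $G_k(S)$ is at most the long-run share of $k$ in it.

### B.2 Proof of Theorem 2

For any $S$, Lemma 4 gives either $G_{k_0}(S)=1$, or both $G_{k_0}(S)\ge1-g_k$ and $G_k(S)\ge\rho_k$. This proves the lower bound.

For the upper bound, take $j\in MC(k)$ with the largest maximum frame size, and let $S=\{k,j\}$. We drop the index $k$ from the BLS parameters. The credit needs a time $(1-\varphi)\Delta$ to fall from $L_M$ to $L_R$, and a time $\varphi\Delta$ to rise back. Put $I=\lceil(1-\varphi)\Delta\rceil$. Both sequences below are periodic, and each period starts and ends with the credit at $L_M$.

**Share of $k$.** Send $I-1$ unit frames of $j$ and one frame of length $MFS_j$. All start while $k$ is low. Then send unit frames of $k$ until the credit reaches $L_M$. This sequence is $k$-admissible.

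In one period, of length $P$, we have

$$Z^+\le1,\qquad M^{sat}-1\le Z^-\le M^{sat},\qquad \Delta\le P\le A+M^{sat}+1.$$

Therefore $\sigma P\le M^{sat}+1\le Z^-+2$. By (6),

$$X_k\le\varphi P+(1-\varphi)-\varphi(\sigma P-2)\le\rho P+2.$$

Thus $G_k(S)\le\rho+2/\Delta$.

**Share of $j$.** Send $I$ unit frames of $j$, after which $k$ is high. Send unit frames of $k$ for as long as they leave the credit strictly below $L_M$, and then one frame of length $MFS_k$. This sequence is $j$-admissible.

Class $k$ uses at least $\varphi\Delta-1+MFS_k$ slots per period, and $I\le(1-\varphi)\Delta+1$. Hence

$$G_j(S)\le\frac{(1-\varphi)\Delta+1}{\Delta+MFS_k}\le1-g+\frac1\Delta.$$

The two estimates give the upper bound. ∎

### B.3 Proof of Theorem 3

**Lower bound.** Let $S$ attain the minimum defining $U^*$, and put $v=U^*+\eta$. Use the notation of Lemma 4. Then $x_q\le v=z_0$. For $j=j_i$, since $x_{i-1}\le1$,

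$$x_{i-1}(x_{i-1}-x_i)=g_jx_{i-1}\le U^*+\varphi_j\sigma_j+(1-\varphi_j)\tau_j\le v.$$

Consequently $x_i\le z_l$ implies $x_{i-1}\le z_{l+1}$. This is immediate if $x_{i-1}\le0$, and otherwise follows from $x_{i-1}(x_{i-1}-z_l)\le v$ and (3). Thus $1=x_0\le z_q\le z_m$, which means $v\ge u_m$.

**Sharpness.** We use the following *layered layout*. Class 0 is unshaped, with level $m+1$. Each class $i=1,\dots,m$ is shaped, with $p_H(i)=i$ and $p_L(i)=m+1+i$. All frames have unit length.

Write $y_i=1-\sum_{l\le i}\varphi_l$. Evaluate (3) at $v=u_m$. The choice $y_i=z_{m-i}$ gives $\varphi_iy_{i-1}=u_m$ for every $i$, and $y_m=u_m$. We can therefore choose rational $\varphi_i>0$ with

$$\varphi_iy_{i-1}<u_m+\varepsilon/2,\qquad 0<y_m<u_m+\varepsilon/2.$$

Let $Q$ be a large common multiple of their denominators. Set $L_R^i=0$ and $L_M^i=Q^{2(m-i)+2}$. Then $\eta\to0$ as $Q\to\infty$.

Fix $i\ge1$, write $L=L_M^i$, and divide time into blocks of length $QL$. At the start of each block, the classes $l=1,\dots,i-1$ transmit in turn, each for $\varphi_lQL$ slots.

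The credit of such a class $l$ rises to $\varphi_l(1-\varphi_l)QL<L_M^l$, and returns to 0 by the start of its next run. So class $l$ is always high.

In the remaining $y_{i-1}QL$ slots of the block, send class $i$ when it is high and class 0 otherwise. The sequence is $i$-admissible.

A run of class $i$ lasts at most $L/(1-\varphi_i)+1$ slots. Successive runs within a block are at least $L/\varphi_i$ slots apart. So class $i$ uses at most

$$\big(\varphi_i+O(1/L)\big)\,y_{i-1}QL+O(L)$$

slots per block, where the constants depend only on the reservations. Hence $G_i(K)\le\varphi_iy_{i-1}+O(1/Q)$.

For class 0, use blocks of length $Q$. Each class $l\ge1$ transmits for $\varphi_lQ$ slots, and class 0 takes the rest. All shaped classes stay high, so $G_0(K)\le y_m$.

For large $Q$, we obtain $U^*\le\max_iG_i(K)<u_m+\varepsilon$.

**Size of $u_m$.** Let $v=u_m$ and $f_i=z_i-z_{i-1}=v/z_i$. Summing the identities $z_{i-1}^2=z_i^2-2v+f_i^2$ gives

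$$2mv=1-v^2+\sum_{i=1}^mf_i^2.$$

Since $f_m=v$, the right side is at least 1. Since $f_i\le\sqrt v$ and $\sum_if_i\le1$, it is at most $1+\sqrt v\le2$. So $v\le1/m$, and the stated bounds follow. ∎

### B.4 Construction for Theorem 4

Number the classes $0,\dots,m$ so that $R_0$ is the largest rate, and use the priority levels of the layered layout. Fix $\varepsilon>0$. Choose rational $\varphi_i\ge R_i$ close to $R_i$, and differences $L_M^i-L_R^i$ so large that

$$\sum_{i\ge1}g_i<\min\Big(\sum_{i\ge1}R_i+\varepsilon,\ 1-R_0\Big).$$

This is possible because $\sum_kR_k<1$. The first bound of Lemma 4 gives $G_0(K)\ge R_0$ and $U^*\ge1-\sum_{i\ge1}R_i-\varepsilon$.

It remains to guarantee the rates of the shaped classes. Keeping the differences $L_M^i-L_R^i$ fixed, choose successively

$$L_R^i>\kappa_i:=M+\sum_{1\le l<i}(L_M^l+M).$$

Repeat an $i$-cycle forever, and consider an interval of length $t$ throughout which $i$ is high. Apart from a frame already on the link, only class $i$ and frames started high by classes $1,\dots,i-1$ are sent. Also $Z^+=0$ on this interval. By Lemma 3(a) and (6), the change in the credit of $i$ is at least

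$$\Big(1-\sum_{1\le l<i}g_l-\varphi_i\Big)t-\kappa_i\ \ge\ R_0t-\kappa_i.$$

So class $i$ cannot stay high forever. By periodicity, every high phase begins at credit $L_R^i$, and during it the credit stays at or above $L_R^i-\kappa_i>0$. While $i$ is low, its credit exceeds $L_R^i$.

Hence $Z^-=0$ on the cycle, and (6) gives $X_i\ge\varphi_iP$. Therefore $G_i(K)\ge R_i$. ∎
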